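# Typical overlap of two critical eigenfunctions in weakly coupled power-law banded random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the overlap $J_{ij}=\sum_x|\Psi_i(x)|^2|\Psi_j(x)|^2$ of two eigenfunctions of the critical $N\times N$ power-law banded Gaussian ensemble, orthogonal or unitary. For every $\epsilon>0$ and every sufficiently small fixed coupling we prove the following as $N\to\infty$. Among the pairs of levels at distance at most $\omega$, where $1/N\ll\omega\le1$, all but a vanishing fraction have overlap $(N\omega)^{-2}$ up to a factor $N^{\pm\epsilon}$. To the same accuracy, the mean over these pairs is $(N\omega)^{-1}$. Thus the critical enhancement of the mean overlap does not extend to typical pairs, and at weak coupling space is not stratified into supports shared by whole bands of states. We also prove a lower bound on the typical overlap at arbitrary coupling. Finally, for general orthonormal bases, we show that a support size $N^{1/2}$ is the exact threshold below which sparsity alone forces typical pairs to avoid each other.

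## I. Introduction

At the Anderson transition eigenfunctions are multifractal and occupy a vanishing fraction of the sample [1]. The standard random matrix model of such states is the critical power-law banded random matrix (PLBRM) ensemble [2], where multifractality becomes strong as the coupling $b$ tends to zero.

In problems with a local interaction, such as superconductivity near the mobility edge [3], the basic quantity is the overlap

$$J_{ij}=\sum_x|\Psi_i(x)|^2|\Psi_j(x)|^2,\qquad \sum_jJ_{ij}=1. \tag{1}$$

For uncorrelated states on $N$ sites its mean is $1/N$. According to Chalker's scaling law [4], critical states at energy separation $\omega$ have

$$N\langle J_{ij}\rangle\sim(E_0/\omega)^{1-d_2/d},\qquad 1/N\ll\omega\ll E_0, \tag{2}$$

where $d_2$ is the correlation dimension. Fyodorov and Mirlin [5] argued that neighboring critical states overlap strongly in spite of their sparsity. Cuevas and Kravtsov [6] confirmed Eq. (2) for the PLBRM down to very small $b$, where $E_0\sim b$. For $\omega>E_0$ they found a decay $\omega^{-2}$ to values below $1/N$, which they called *mutual avoiding*. They explained both regimes by a *stratification* of space into disjoint supports. In this picture two states closer than $E_0$ in energy typically share a support, however sparse it is.

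We ask whether Eq. (2) can be improved from a statement about the mean to one about typical pairs, as this picture suggests. At small $b$ it cannot. We prove that, up to factors $N^{\pm\epsilon}$, typical pairs obey the $\omega^{-2}$ law of mutual avoiding all the way down to the level spacing. The typical overlap is then the *square* of the mean.

The value $(b/N\omega)^2$ is what first-order perturbation theory gives for two sites at distance of order $N$. It is also natural in the resonance picture of Levitov and of Mirlin and Evers [8]. However, the virial expansion [6], which has been carried to second order for the mean [7], requires $b\ln N\ll1$. We treat fixed $b$ and $N\to\infty$, where the number of resonances per site diverges. Among rigorous approaches, the fractional moment method [9] needs hopping that decays faster than the critical one, and the recent work of Fan, Yang and Yin [10] concerns large band widths. We know of no earlier determination of the typical overlap in the regime considered here.

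Section II states the results. Section III collects estimates on the resolvent. In Sec. IV they are combined in a recursion over length scales, which gives the upper bound on the overlap. The lower bound is proved in Sec. V. Section VI discusses stratification, the off-critical ensembles of Ref. [6], and the sparsity threshold.

## II. Typical and mean overlap of critical eigenfunctions

Let $H$ be an $N\times N$ real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrix with independent centered Gaussian entries. For $\beta=2$ the off-diagonal entries are circular. Let $\langle H_{xx}^2\rangle=1/\beta$, and write $s_{xy}=\langle|H_{xy}|^2\rangle$ for $x\ne y$. The critical PLBRM has

$$s_{xy}=\frac1{2\,[1+|x-y|^2/b^2]}. \tag{3}$$

The eigenvalues $E_i$ are almost surely simple. Let $\mathcal P_\omega$ be the set of ordered pairs $i\ne j$ with $|E_i-E_j|\le\omega$.

**Theorem 1.** *For every $\epsilon>0$ there is $b_0>0$ with the following property. Consider the ensemble (3) with fixed $0<b\le b_0$, and let $\omega=\omega_N\le1$ satisfy $N\omega\to\infty$.*

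*(a) The fraction of pairs in $\mathcal P_\omega$ that satisfy*

$$N^{-\epsilon}\le(N\omega)^2J_{ij}\le N^{\epsilon}$$

*tends to 1 in probability.*

*(b) With probability tending to 1, the arithmetic mean $\bar J$ of $J_{ij}$ over $\mathcal P_\omega$ satisfies $N^{-\epsilon}\le N\omega\bar J\le40$.*

The upper bound in (a) uses only the condition

$$s_{xy}\le b^2/|x-y|^2. \tag{4}$$

**Theorem 2.** *For every $\epsilon>0$ there are $b>0$ and $C_\epsilon$ such that, for every $N$, every profile obeying (4) and every site $x$,*

$$\Big\langle\Big(\sum_i|\Psi_i(x)|\Big)^2\Big\rangle\le C_\epsilon N^\epsilon. \tag{5}$$

Since $\sqrt{J_{ij}}\le\sum_x|\Psi_i(x)||\Psi_j(x)|$, it follows that

$$\Big\langle\sum_{i,j}\sqrt{J_{ij}}\Big\rangle\le C_\epsilon N^{1+\epsilon}. \tag{6}$$

The square in (5) matters. A first moment would not exclude a rare set of sites on which all the eigenfunctions meet.

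The lower bound rests on an estimate valid at any coupling.

**Theorem 3.** *There is an absolute constant $C$ such that, for the ensemble (3) with any $b>0$, any interval $I$ of length $\omega\ge1/N$ and any $t>0$,*

$$\big\langle\#\{i\ne j:\ E_i,E_j\in I,\ J_{ij}\le t^2J_{ii}\}\big\rangle\le C(1+1/b)\,t\,(N\omega)^3. \tag{7}$$

## III. Almost diagonal Gaussian matrices: estimates on the resolvent

Below, $C$ denotes absolute constants and $C_m$ denotes constants depending only on $m$. We write $\|\cdot\|$ for the Euclidean or operator norm, $e_x$ for a basis vector, and $1_D$ for the projection on a set of sites $D$. Intervals and distances are taken in $\mathbb Z$. In matrices, sites outside $\{1,\dots,N\}$ are ignored.

For a set of sites $\Omega$ and a diagonal matrix $Z$ with $\operatorname{Im}Z>0$, let $G=G_\Omega(Z)=(H_\Omega-Z)^{-1}$, extended by zero outside $\Omega$. Then

$$\operatorname{Im}G=G^*(\operatorname{Im}Z)G=G(\operatorname{Im}Z)G^*,\qquad\|(\operatorname{Im}Z)^{1/2}G(\operatorname{Im}Z)^{1/2}\|\le1. \tag{8}$$

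Suppose that the diagonal matrices $W,Y$ obey $0\le W\le Y\le16(\operatorname{Im}Z+W)$. The identity $G(Z+iW)=G(Z)+iG(Z+iW)WG(Z)$ and (8) give

$$\|Y^{1/2}G(Z+iW)e_x\|\le5\,\|Y^{1/2}G(Z)e_x\|. \tag{9}$$

### A. Averaging over on-site energies

The first lemma is a variant of Wegner's estimate [11]. Its proof uses the rank-one argument of Ref. [12].

**Lemma 1.** *Let $A$ be diagonal with $0\le A\le\kappa\operatorname{Im}Z$, and let $m\ge2$. Then*

$$\langle\operatorname{Im}G_{yy}\rangle\le C,\qquad\langle|\operatorname{Tr}AG|^m\rangle\le C_m\operatorname{Tr}A\,(\operatorname{Tr}A+\kappa)^{m-1}, \tag{10}$$

$$\operatorname{Prob}\{\|1_DG1_D\|>t\}\le C|D|/t. \tag{11}$$

*It suffices to average over the on-site energies at $y$, on the support of $A$, and in $D$, respectively. All other entries may be frozen.*

*Proof.* We have $G_{yy}=(H_{yy}-\sigma)^{-1}$, where $\operatorname{Im}\sigma>0$ and $\sigma$ does not depend on $H_{yy}$. The Stieltjes transform of a Gaussian is bounded, so the average of $G_{yy}$ over $H_{yy}$ has modulus at most $C$.

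Put $\tau=\operatorname{Tr}AG$ and $\tau_y=\operatorname{Tr}AG_{\Omega\setminus y}$. The Schur formula and (8) give

$$|G_{yy}|\,|\tau-\tau_y|=|(GAG)_{yy}|\le\kappa\operatorname{Im}G_{yy}.$$

In particular $|\tau-\tau_y|\le\kappa$. Write $|\tau|^m=\sum_yA_yG_{yy}F(\tau)$ with $F(\tau)=\bar\tau|\tau|^{m-2}$. Replacing $G_{yy}F(\tau)$ by $G_{yy}F(\tau_y)$ costs at most $C_m\kappa\operatorname{Im}G_{yy}\,(|\tau_y|+\kappa)^{m-2}$. Since $\tau_y$ does not depend on $H_{yy}$, we obtain

$$\langle|\tau|^m\rangle\le C_m\operatorname{Tr}A\,\langle(|\tau|+2\kappa)^{m-1}\rangle .$$

Hölder's inequality now gives (10).

For (11), write $1_DG1_D=K^{-1}$ on $D\cap\Omega$ and let $G'=G(Z+i1_D/t)$. Then $1_DG'1_D=(K-i/t)^{-1}$. If $\|K^{-1}\|>t$, this matrix has norm at least $t/2$, so $\operatorname{Tr}1_D\operatorname{Im}G'\ge t/4$ by (8). Apply Markov's inequality. ∎

### B. A cut with absorbing walls

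Until the end of Sec. IV we assume (4), with $b\le1/4$ below a small absolute constant.

Let $D$ be an interval of $\ell$ sites. Let $\rho_y\ge1$ be the distance from $y$ to $D$ if $y\notin D$, and to the complement of $D$ if $y\in D$. Define the diagonal matrix $W=W_D$ by

$$W_y=b\min(1/\rho_y,\ \ell/\rho_y^2). \tag{12}$$

Then $\sum_yW_y^2\le7b^2\le1$, and $W_y\ge b/\ell$ on $D$. If $a$ and $y$ lie on opposite sides of the cut, then $|a-y|\ge\max(\rho_a,\rho_y)$. Therefore

$$s_{ay}\le W_aW_y,\qquad\sum_{y\ \text{opposite to}\ a}s_{ay}\le4bW_a. \tag{13}$$

With this absorption in place, the coupling across the cut is a small perturbation, whatever resonances lie on the side of the source.

**Lemma 2.** *Let $\Omega_1,\Omega_2$ be the sets $\Omega\cap D$ and $\Omega\setminus D$ in either order, with $x\in\Omega_1$. Assume $W=W_D\le16\operatorname{Im}Z$ on $\Omega$, and put $u=G_{\Omega_1}(Z)e_x$. Then, with $H_{\Omega_1}$ frozen,*

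$$\big\langle\|(\operatorname{Im}Z)^{1/2}(G_\Omega(Z)e_x-u)\|^2\big\rangle\le Cb\,\|W^{1/2}u\|^2. \tag{14}$$

*Proof.* Let $G=G_\Omega(Z)$, $v=1_{\Omega_2}Hu$ and $f=Gv$. Then $Ge_x=u-f$. By (8), the left side of (14) equals $q=\operatorname{Im}\langle v^*f\rangle$, which is finite.

Let $a$ run over $\Omega_1$ and $y$ over $\Omega_2$. Gaussian integration by parts in $v^*f=\sum_{a,y}\bar u_aH_{ay}f_y$ gives

$$\langle v^*f\rangle=\Big\langle\sum_a\Sigma_a|u_a|^2-\sum_a\Sigma_a\bar u_af_a-(2-\beta)\sum_yf_y\sum_as_{ay}\bar u_aG_{ya}\Big\rangle,$$

where $\Sigma_a=\sum_ys_{ay}G_{yy}$. By (13) and Lemma 1 with $\kappa=16W_a$,

$$\langle\operatorname{Im}\Sigma_a\rangle\le CbW_a,\qquad\langle|\Sigma_a|^2\rangle\le CbW_a^2 .$$

Put $q_0=b\|W^{1/2}u\|^2$. The imaginary part of the first term is at most $Cq_0$. Since $\langle\|W^{1/2}f\|^2\rangle\le16q$, the Cauchy–Schwarz inequality bounds the second term by $C\sqrt{qq_0}$. For the third term, (8) and (13) give

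$$W_y^{-1}\Big|\sum_as_{ay}\bar u_aG_{ya}\Big|^2\le\sum_a\frac{s_{ay}^2|u_a|^2}{W_aW_y}\sum_aW_a|G_{ya}|^2\le16\operatorname{Im}G_{yy}\sum_as_{ay}|u_a|^2 .$$

The sum over $y$ has mean at most $Cq_0$, so the third term is also at most $C\sqrt{qq_0}$. Hence $q\le Cq_0+C\sqrt{qq_0}$, which implies (14). ∎

### C. Absorption generated by disorder

The matrix $H$ is Hermitian, so the absorption has to be produced by averaging. We use the Cauchy averaging of Ref. [13], along a single direction in the space of potentials.

**Lemma 3.** *Let $\zeta$ be an independent standard Cauchy variable, and let $W\ge0$ be diagonal with $\sum_yW_y^2\le1$. For every $F\ge0$,*

$$\langle F(H)\rangle\le C\,\langle1_{|\zeta|\le1}F(H-\zeta W)\rangle, \tag{15}$$

*where all entries except the on-site energies on the support of $W$ may be frozen. Moreover,*

$$\langle G(Z+\zeta W)\rangle_\zeta=G(Z+iW). \tag{16}$$

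*Proof.* For fixed $\zeta$, the law of $H-\zeta W$ relative to that of $H$ has density $\exp(-\beta\zeta\sum W_yH_{yy}-\tfrac12\beta\zeta^2\sum W_y^2)$. Its even part in $\zeta$ is at least $e^{-1}$ for $|\zeta|\le1$, which gives (15). Equation (16) is the Poisson formula for a function that is bounded and analytic in $\operatorname{Im}\zeta\ge0$. ∎

## IV. Sparsity of eigenfunctions at weak coupling

We now prove Theorem 2. Fix $x$ and set

$$\Lambda_r=\{y:|y-x|\le r\},\qquad W^r=W_{\Lambda_r},\qquad L_k=2^k,\qquad\eta_k=b/L_k .$$

For $k\ge0$ and an integer $r\in(L_k/2,L_k]$, define

$$\Phi_r(E)=\big\|(1+W^r/\eta_k)^{1/2}\,G_{\Lambda_r}(E+i\eta_k+iW^r)\,e_x\big\|. \tag{17}$$

This quantity depends only on $H_{\Lambda_r}$, and $\Phi_r\le1/\eta_k$ by (8). We first show that it controls every larger system at energy resolution $\eta_k$. We then bound it by the same quantity at smaller scales.

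### A. The weight on a distant interval

Fix $k$, $r$, $E$ and $\eta\in[\eta_k/16,\eta_k]$. Let $Z=E+i\eta+\zeta W^r$, with $\zeta$ an independent Cauchy variable, and put $U_\Omega=G_\Omega(Z)e_x$. A prime denotes averaging over everything except $H_{\Lambda_r}$.

**Lemma 4.** *For every $\Omega\supset\Lambda_r$,*

$$\langle\|U_\Omega\|^2\rangle'\le C\Phi_r^2. \tag{18}$$

*If $D$ is an interval of $\ell$ sites and $\ell\le\Delta:=\operatorname{dist}(D,\Lambda_{2L_k})$, then*

$$h_\Omega(D):=\langle\|1_DU_\Omega\|^{1/2}\rangle'\le Cb^{1/4}(\ell/\Delta)^{3/8}\,\Phi_r^{1/2}. \tag{19}$$

A uniformly spread vector would give the exponent $1/4$ in (19). The gain over $1/4$ is what makes the recursion below converge.

*Proof.* By the spectral theorem, raising $\eta$ to $\eta_k$ lowers $\|U_\Omega\|$ by a factor of at most 16. At $\eta=\eta_k$ we have $\eta_k\|U_\Omega\|^2=\operatorname{Im}G_\Omega(Z)_{xx}$. By (16) and (8), its average over $\zeta$ is

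$$\|(\eta_k+W^r)^{1/2}G_\Omega(E+i\eta_k+iW^r)e_x\|^2 .$$

Lemma 2 now gives (18).

The main step towards (19) is the removal of $D$ from the system:

$$h_\Omega(D)\le C\ell^{1/4}\big\langle\|W_D^{1/2}U_{\Omega\setminus D}\|^{1/2}\big\rangle'. \tag{20}$$

To prove it, let $W=W_D1_{\Omega\setminus\Lambda_r}$. On $\Lambda_r$ we have $W_D\le b/L_k\le16\eta$, so $W_D\le16(\eta+W)$ on all of $\Omega$. Put

$$g=G_\Omega(Z+iW)e_x,\qquad u=G_{\Omega\setminus D}(Z+iW)e_x,\qquad R=\|W_D^{1/2}u\|.$$

Freeze $\zeta$ and $H_{\Omega\setminus D}$ for the moment. On $D$ we have $u=0$ and $W_D\ge b/\ell$, so Lemma 2 gives

$$\langle\|1_Dg\|^2\rangle\le C\ell R^2,\qquad\langle\|W^{1/2}g\|^2\rangle\le CR^2. \tag{21}$$

Take a second Cauchy variable $\zeta_1$, and let $G_1=G_\Omega(Z+\zeta_1W)$ and $G_2=G_\Omega(Z+\zeta_1W+i1_D/\ell)$. The resolvent identity gives $G_1e_x=g+(\zeta_1-i)G_1Wg$ and $G_1=G_2-iG_11_DG_2/\ell$. For $|\zeta_1|\le1$ it follows that

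$$\|1_DG_1e_x\|\le\|1_Dg\|+2\big(1+\|1_DG_11_D\|/\ell\big)\,\|1_DG_2Wg\|.$$

The factor in brackets has a bounded moment of order $2/3$, by (11). The vector $g$ does not depend on $\zeta_1$, so (8) and (16) give

$$\ell^{-1}\langle\|1_DG_2Wg\|^2\rangle_{\zeta_1}\le\operatorname{Im}\big[g^*W\,G_\Omega(Z+iW+i1_D/\ell)\,Wg\big]\le\|W^{1/2}g\|^2 .$$

Using (21) and Hölder's inequality $\langle(XY)^{1/2}\rangle\le\langle X^{2/3}\rangle^{3/4}\langle Y^2\rangle^{1/4}$, we find

$$\big\langle1_{|\zeta_1|\le1}\|1_DG_1e_x\|^{1/2}\big\rangle\le C\ell^{1/4}R^{1/2}.$$

By (9), $R\le5\|W_D^{1/2}U_{\Omega\setminus D}\|$. Now complete the primed average and apply (15), which is allowed because $W$ vanishes on $\Lambda_r$. This proves (20).

Let $M=\max_{\Omega\supset\Lambda_r}\langle\|U_\Omega\|^{1/2}\rangle'$, so that $M\le C\Phi_r^{1/2}$ by (18). We show by induction on $|\Omega|$ that $h_\Omega(D)\le(\ell/\Delta)^{3/8}M$ for all intervals with $\ell\le\Delta$. If $D\cap\Omega$ is empty, there is nothing to prove. Otherwise the induction hypothesis applies to $\Omega\setminus D$.

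For each $j\ge0$ with $2^{j+1}\le\Delta/2$, the sites outside $D$ with $2^j\le\rho_y<2^{j+1}$ form two intervals. They have length $2^j$ and lie at distance at least $\Delta/2$ from $\Lambda_{2L_k}$. On them $\ell W_D\le b\min(t_j^{-1},t_j^{-2})$, where $t_j=2^j/\ell$. On the remaining sites outside $D$ we have $\rho_y>\Delta/4$, and so $\ell W_D\le16b(\ell/\Delta)^2$. Hence (20) gives

$$h_\Omega(D)\le Cb^{1/4}M\Big[\Big(\frac\ell\Delta\Big)^{3/8}\sum_j\min(t_j^{1/8},t_j^{-1/8})+\Big(\frac\ell\Delta\Big)^{1/2}\Big]\le Cb^{1/4}\Big(\frac\ell\Delta\Big)^{3/8}M .$$

For small $b$ this closes the induction and proves (19). ∎

### B. The contribution of one length scale

Fix an integer $m\ge2$ and put $p=2m/(m+1)$. We write $\delta$ for any quantity of the form $C_mb^{1/(6m)}$. For a random variable $X\ge0$ let $\|X\|_q=\langle X^q\rangle^{1/q}$. Hölder's inequality gives

$$\|X\|_p\le\|X\|_2^{1-1/(3m)}\,\|X\|_{1/2}^{1/(3m)}. \tag{22}$$

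With $\chi(E)=1/(1+E^2)$, define

$$[X]=\Big\|\int X(E)\chi(E)\,dE\Big\|_p,\qquad a_k=\min_{L_k/2<r\le L_k}[\Phi_r].$$

Let $r$ attain this minimum. Suppose that a function $X(E)\ge0$ of $H$, when evaluated at $H-\zeta W^r$, satisfies $\|X(E)\|'_p\le\theta\,\Phi_r(E)$ for all $E$. Here $\Phi_r$ is evaluated at $H$ itself. Then (15) and Minkowski's inequality give

$$[X]\le C\theta a_k. \tag{23}$$

Let $B_k=\Lambda_{8L_k}\setminus\Lambda_{4L_k}$. In terms of the eigenpairs of $H_\Omega$, define

$$Q_\Omega(B)=\sum_i\chi(E_i)\,|\Psi_i(x)|\,\|1_B\Psi_i\|.$$

**Lemma 5.** *For every $\Omega\supset\Lambda_{L_k}$,*

$$\big[\|1_{B_k}G_\Omega(E+i\eta_k)e_x\|\big]\le\delta a_k,\qquad\|Q_\Omega(B_k)\|_p\le\delta a_k. \tag{24}$$

*Proof.* The set $B_k$ consists of four intervals of length $2L_k$, to which (19) applies. The first bound follows from (18), (19), (22) and (23).

For $\eta\le1$ one has $\chi(E_i)\le\int\eta\,\chi(E)\,|E_i-E-i\eta|^{-2}dE$. With $G=G_\Omega(E+i\eta_k)$, the Cauchy–Schwarz inequality in $i$ then gives

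$$Q_\Omega(B_k)\le\int\|Ge_x\|\,|\eta_k\operatorname{Tr}1_{B_k}G|^{1/2}\chi(E)\,dE .$$

Shift $H$ by $-\zeta W^r$. The first factor has primed $L^2$ norm at most $C\Phi_r$, by (18). The second has primed $L^{2m}$ norm at most $C_mb^{1/(2m)}$, by (10) with $A=\eta_k1_{B_k}$, $\kappa=1$ and $\operatorname{Tr}A\le8b$. Since $1/p=1/2+1/(2m)$, the second bound follows from (23). ∎

### C. Recursion over scales

We claim that for all $n\ge0$,

$$a_n\le C\ln(2/\eta_n)+\delta\sum_{k<n}(n-k)\,a_k. \tag{25}$$

Take $\Omega=\Lambda_{L_n}$ and $U=G_\Omega(E+i\eta_n)e_x$. Let $r\in(L_n/2,L_n]$ and $Y=\eta_n+W^r$. Lemma 2 and the triangle inequality give

$$\Phi_r\le\eta_n^{-1/2}\big\langle\|Y^{1/2}G_\Omega(E+iY)e_x\|\ \big|\ H_{\Lambda_r}\big\rangle+C\sqrt b\,\Phi_r .$$

For small $b$ the last term can be absorbed on the left. By (9) and Jensen's inequality, $[\Phi_r]\le10\,[\|(1+W^r/\eta_n)^{1/2}U\|]$. Since $W^r_y/\eta_n\le L_n/\rho_y$, we have

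$$\|(1+W^r/\eta_n)^{1/2}U\|\le C\|U\|+C\sum_\ell X_\ell,\qquad X_\ell=(L_n/\ell)^{1/2}\|1_{\Lambda_{r+\ell}\setminus\Lambda_{r-\ell}}U\|,$$

where $\ell=1,2,4,\dots,L_n/16$. The sum is empty for $n<4$. Choose $r$ uniformly at random in $(L_n/2,L_n]$, independently of everything else, and include it in all averages. Then

$$a_n\le C\big[\|U\|\big]+C\sum_\ell[X_\ell]. \tag{26}$$

*Layers near the cut.* We apply (23) at the scale $k=n-4$, with $\eta=\eta_n=\eta_k/16$. Let $\Phi$ be the minimizing function at that scale.

Each site belongs to $\Lambda_{r+\ell}\setminus\Lambda_{r-\ell}$ for at most $2\ell$ of the $L_n/2$ values of $r$. Hence $\langle X_\ell^2\rangle_r\le4\|U\|^2$, and after the shift $\|X_\ell\|_2'\le C\Phi$ by (18).

For each $r$ the layer consists of two intervals of length $2\ell\le L_n/8$, with $\Delta\ge L_n/4$. Thus (19) gives $\|X_\ell\|'_{1/2}\le Cb^{1/2}(\ell/L_n)^{1/4}\Phi$. By (22) and (23),

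$$\sum_\ell[X_\ell]\le Cb^{1/(6m)}\sum_\ell(\ell/L_n)^{1/(12m)}a_{n-4}\le\delta a_{n-4}. \tag{27}$$

*The bulk.* For $\eta\le\eta'\le1$ and any set $B$,

$$\int\|1_BG_\Omega(E+i\eta)e_x\|\chi\,dE\le\int\|1_BG_\Omega(E+i\eta')e_x\|\chi\,dE+C\ln\frac{2\eta'}\eta\;Q_\Omega(B). \tag{28}$$

To see this, expand the difference of the two resolvents in eigenfunctions. Its kernel is at most $\eta'/(|t-i\eta||t-i\eta'|)$, where $t=E_i-E$. For $|t|\le1$ we have $\chi(E)\le3\chi(E_i)$, and the kernel integrates to at most $C\ln(2\eta'/\eta)$. For $|t|>1$ the kernel is at most $2\chi(t)$, and $\chi*\chi\le C\chi$.

Cover $\Omega$ by $\Lambda_4,B_0,\dots,B_{n-3}$ and take $\eta=\eta_n$. For $B_k$ use $\eta'=\eta_k$ and Lemma 5, which gives $\delta(n-k)a_k$. For $\Lambda_4$ use $\eta'=1$ and the Cauchy–Schwarz bound $Q_\Omega(\Lambda_4)\le3$, which gives $C\ln(2/\eta_n)$. Together with (26) and (27), this proves (25).

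*End of the proof of Theorem 2.* Put $\lambda=2\sqrt\delta$, with $\delta$ from (25). Since $\delta\sum_{j\ge1}je^{-\lambda j}\le\delta/\lambda^2=1/4$, induction gives $a_n\le C_{m,b}\,e^{\lambda n}$. In the full system,

$$S_\chi:=\sum_i\chi(E_i)|\Psi_i(x)|\le Q(\Lambda_4)+\sum_{k:\,L_k\le N}Q(B_k).$$

Lemma 5 therefore gives $\|S_\chi\|_p\le C_{m,b}N^{\lambda/\ln2}$.

With probability $1-O(1/N)$, every entry of $H$ is within $C\sqrt{\ln N}$ standard deviations of zero. Summing along rows, we obtain

$$\operatorname{Prob}\{\|H\|>\ln^2N\}\le C/N. \tag{29}$$

The sum $S=\sum_i|\Psi_i(x)|$ never exceeds $\sqrt N$. Outside the event in (29) it is at most $(1+\ln^4N)S_\chi$. Hence

$$\langle S^2\rangle\le C+N^{1-p/2}(1+\ln^4N)^2\|S_\chi\|_p^p\le C_{m,b}(1+\ln^4N)^2N^{1/(m+1)+3\lambda}.$$

Choose $m$ with $1/(m+1)\le\epsilon/3$, and then $b$ with $3\lambda\le\epsilon/3$. ∎

## V. The limit of mutual avoiding

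### A. Rotation of a pair of eigenfunctions

Here we prove Theorem 3. Two eigenfunctions can be rotated into each other by an angle of order $b/(N\omega)$ at little cost in probability, and such a rotation creates overlap.

The ensemble (3) has density proportional to $\exp(-\frac12\operatorname{Tr}H\hat H)$, where $\hat H_{xy}=\beta(1+|x-y|^2/b^2)H_{xy}$. The map $H\mapsto\hat H$ is a positive operator on the real Hilbert space of symmetric or Hermitian matrices. Its norm is at most $\Gamma^2$, where $\Gamma=2N(1+1/b)$.

Let $E$ be the center of $I$, and put $G=(H-E-i\omega)^{-1}$ and $\phi=\operatorname{Im}G$. For a level in $I$, the corresponding eigenvalue of $\phi$ is at least $1/(2\omega)$. Let $n_I$ be the number of levels in $I$. Lemma 1 with $A=1$ and $\kappa=1/\omega\le N$ gives

$$\langle|\operatorname{Tr}G|^m\rangle\le C_mN^m,\qquad\langle n_I^m\rangle\le C_m(N\omega)^m. \tag{30}$$

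We first bound $T^2=\operatorname{Tr}\hat H\phi\hat H\phi$. Let $K_\alpha$ be an orthonormal basis of the matrix space. Integration by parts gives

$$\langle T^2\rangle=\Big\langle\sum_\alpha\operatorname{Tr}K_\alpha\phi\hat K_\alpha\phi+2\operatorname{Re}\sum_\alpha\operatorname{Tr}K_\alpha(\partial_\alpha\phi)\hat H\phi\Big\rangle .$$

Recall that $\sum_\alpha\operatorname{Tr}K_\alpha AK_\alpha B$ equals $\operatorname{Tr}A\operatorname{Tr}B$ for $\beta=2$, and $\frac12(\operatorname{Tr}A\operatorname{Tr}B+\operatorname{Tr}A^TB)$ for $\beta=1$.

The first sum is the trace of the product of the positive operators $K\mapsto\hat K$ and $K\mapsto\phi K\phi$. It is therefore at most $\Gamma^2(\operatorname{Tr}\phi)^2$.

Since $\partial_\alpha G=-GK_\alpha G$, the second sum is a combination of $\operatorname{Tr}G\operatorname{Tr}G\hat H\phi$, of $\operatorname{Tr}G^2\hat H\phi$, and of the same terms with $G^*$. As $G$ commutes with $\phi$, it is at most $C(|\operatorname{Tr}G|+N)\|G\|_{\rm HS}\,T$. Here $\|G\|_{\rm HS}^2=\operatorname{Tr}\phi/\omega\le N\operatorname{Tr}\phi$.

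By (30), $\langle T^2\rangle\le C\Gamma^2N^2+CN^2\langle T^2\rangle^{1/2}$, and so $\langle T^2\rangle\le C\Gamma^2N^2$. Consequently

$$\Big\langle\sum_{E_i,E_j\in I}|\Psi_i^*\hat H\Psi_j|^2\Big\rangle\le C\Gamma^2(N\omega)^2. \tag{31}$$

Now give the eigenvectors independent uniform signs or phases. The ordered eigenvalues and the eigenvector matrix then have density proportional to $\exp(-\frac12\operatorname{Tr}H\hat H)$ with respect to $\prod_{k<l}|E_k-E_l|^\beta dE$ times Haar measure. Fix $i\ne j$ and rotate:

$$\Psi_i\to\Psi_i\cos\vartheta+\Psi_j\sin\vartheta,\qquad\Psi_j\to\Psi_j\cos\vartheta-\Psi_i\sin\vartheta .$$

This preserves the eigenvalues and Haar measure. On an orbit with $E_i,E_j\in I$, the conditional density $f(\vartheta)$ therefore obeys $|f'/f|\le2\omega|\Psi_i^*\hat H\Psi_j|$. It follows that

$$\max f\le\frac1{2\pi}+\int|f'|\,d\vartheta\le1+2\omega\,\big\langle|\Psi_i^*\hat H\Psi_j|\ \big|\ \text{orbit}\big\rangle. \tag{32}$$

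The quantity $P=\sum_x(|\Psi_i(x)|^2+|\Psi_j(x)|^2)^2$ is constant on the orbit, and $P\ge J_{ii}$. We claim that the angles with $J_{ij}\le t^2P$ have Lebesgue measure at most $Ct$. We may assume that $t\le1/4$ and that $\vartheta=0$ is such an angle. The function $\operatorname{Re}\bar\Psi_i\Psi_j$ of $x$ has norm at most $\sqrt{J_{ij}}$, and the rotation turns it into

$$\cos2\vartheta\,\operatorname{Re}\bar\Psi_i\Psi_j+\tfrac12\sin2\vartheta\,(|\Psi_j|^2-|\Psi_i|^2).$$

The last bracket has squared norm $P-4J_{ij}\ge3P/4$. Any other such angle thus satisfies $|\sin2\vartheta|\le5t$, which proves the claim.

Combine the claim with (32) and sum over pairs. The left side of (7) is at most

$$Ct\Big\langle\sum_{E_i,E_j\in I}\big(1+\omega|\Psi_i^*\hat H\Psi_j|\big)\Big\rangle\le Ct\,(N\omega)^2(1+\Gamma\omega),$$

where we used the Cauchy–Schwarz inequality, (30) and (31). This is (7). ∎

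### B. The typical overlap

We can now prove Theorem 1. Put $\epsilon'=\epsilon/5$, and let $b_0\le1/4$ be given by Theorem 2 for $\epsilon'$.

*Number of pairs.* The variable $\operatorname{Tr}H^2$ has mean at most $5N/4$ and variance $O(N)$. With probability tending to 1, at least $N/2$ levels therefore lie in $[-2,2]$. Dividing this interval into at most $5/\omega$ bins of length at most $\omega$, we find

$$|\mathcal P_\omega|\ge N^2\omega/20-N\ge N^2\omega/40. \tag{33}$$

It remains to show that the exceptional pairs number $o(N^2\omega)$ in probability.

*Upper bound.* By (6), the mean number of pairs with $J_{ij}>N^{4\epsilon'}(N\omega)^{-2}$ is $O(N^{2-\epsilon'}\omega)$.

*Lower bound.* By (29) we may assume $\|H\|\le\ln^2N$. Every pair in $\mathcal P_\omega$ then lies in one of $O(\omega^{-1}\ln^2N)$ intervals $I=[k\omega,(k+2)\omega]$. Apply Theorem 3 with $t=N^{-\epsilon'}/(N\omega)$. The mean number of such pairs with $J_{ij}\le t^2J_{ii}$ is $O(N^{2-\epsilon'}\omega\ln^2N)$.

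Call a state *wide* if $\sum_x|\Psi_i(x)|>N^{\epsilon'}$. By (5), the mean number of wide states is $O(N^{1-\epsilon'/2})$. If $n'_I$ of them lie in $I$, the number of pairs in $\mathcal P_\omega$ with $i$ wide is at most

$$\sum_In_I'n_I\le\Big(\sum_In'_I\Big)^{1/2}\Big(\sum_In_I^3\Big)^{1/2}.$$

By (30), this has mean $O(N^{2-\epsilon'/4}\omega\ln N)$.

For any other state, Hölder's inequality gives $J_{ii}\ge(\sum_x|\Psi_i(x)|)^{-2}\ge N^{-2\epsilon'}$. All remaining pairs thus have $J_{ij}\ge N^{-4\epsilon'}(N\omega)^{-2}$. This proves (a), with $4\epsilon'$ in place of $\epsilon$.

*The mean.* The upper bound in (b) follows from (1) and (33). For the lower bound, apply (a) and (33) to $\omega'=\min(\omega,N^{-1}\ln N)$. With probability tending to 1 this gives

$$\sum_{\mathcal P_\omega}J_{ij}\ge\sum_{\mathcal P_{\omega'}}J_{ij}\ge\frac{N^{1-4\epsilon'}}{80\ln N}.$$

By (29), (30) and Markov's inequality, $|\mathcal P_\omega|\le\sum_In_I^2\le N^2\omega\ln^3N$ with probability tending to 1. This proves (b). ∎

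## VI. Stratification of space and off-critical ensembles

### A. The mean overlap is carried by rare pairs

Let $b$ be as in Theorem 2. By (6), on average only $O(N^{3/2+\epsilon})$ pairs reach even the uncorrelated value $1/N$. Stratification would require a number of order $N^2E_0$.

Equation (6) also shows that the pairs with $J_{ij}\ge N^{-4\epsilon}$ number $O(N^{1+3\epsilon})$ on average. All the others together carry a mean total overlap $O(N^{1-\epsilon})$.

This remainder is negligible even at macroscopic energy separations. Indeed,

$$\sum_{ij}J_{ij}(E_i-E_j)^2=2\sum_{x\ne y}|H_{xy}|^2,\qquad\sum_{ij}J_{ij}(E_i-E_j)^4\le16\operatorname{Tr}H^4 .$$

For the ensemble (3) with $N\ge2$, the first sum has mean at least $b^2N/2$, and the second has mean $O(N)$. By (1), separations below $b/2$ contribute at most $b^2N/4$ to the first sum. The Cauchy–Schwarz inequality then shows that pairs with $|E_i-E_j|\ge b/2$ carry a mean total overlap of at least $c_bN$, with $c_b>0$. Asymptotically all of it comes from the $O(N^{1+3\epsilon})$ exceptional pairs.

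### B. The multifractal insulator and metal

Reference [6] models the multifractal insulator by multiplying the profile (3) by a cutoff. Such profiles obey (4), and so does the super-critical PLBRM. At small $b$, Eqs. (5) and (6) therefore hold for them, uniformly in the cutoff length.

The multifractal metal is modeled there by $s_{xy}=\frac12[1+(|x-y|/b)^{2\alpha}]^{-1}$ with $\alpha<1$. This profile obeys (4) with $b^\alpha N^{1-\alpha}$ in place of $b$. If $b_\epsilon$ is the coupling in Theorem 2, then (5) and (6) hold for all

$$N\le(b_\epsilon/b^\alpha)^{1/(1-\alpha)}. \tag{34}$$

In this range Jensen's inequality gives $N^{-1}\sum_i\langle J_{ii}\rangle\ge N^{-\epsilon}/C_\epsilon$. Thus (34) is a lower bound on the size at which metallic behavior can set in.

### C. A threshold of sparsity

The qualitative failure of typical overlap has a simple criterion that involves no model.

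**Proposition 4.** *Consider a sequence of orthonormal bases of $\mathbb C^N$ such that, for some $\gamma$,*

$$\nu_N:=\frac1N\sum_{i,x}|\Psi_i(x)|^2\,1\{|\Psi_i(x)|^2<N^{-\gamma}\}\to0 .$$

*If $\gamma<1/2$, then $NJ_{ij}\to0$ outside a vanishing fraction of all pairs. For every $\gamma>1/2$ this conclusion can fail: there is such a sequence with $NJ_{ij}\ge1/2$ for all pairs.*

*Proof.* At each site at most $N^\gamma$ states have intensity at least $N^{-\gamma}$. Hence at most $N^{1+2\gamma}$ pairs share a site where both intensities are that large. The total overlap of all other pairs is at most $2\nu_NN$. Markov's inequality gives the first claim.

For the example, take as sites the $N=n(n-1)$ ordered pairs $(u,v)$ of distinct residues modulo $n$. Let $\varphi_{uv}=(e_{(u,v)}\pm e_{(v,u)})/\sqrt2$, with the plus sign if $u<v$ and the minus sign otherwise. The vectors

$$\Psi_{u,k}=(n-1)^{-1/2}\sum_{l=1}^{n-1}e^{2\pi ikl/(n-1)}\varphi_{u,u+l},\qquad k=1,\dots,n-1,$$

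form an orthonormal basis. Every nonzero intensity equals $1/[2(n-1)]$, so $\nu_N=0$ for $\gamma>1/2$ and large $n$. Any two of these vectors share at least two sites, so $J_{ij}\ge1/[2(n-1)^2]\ge1/(2N)$. ∎

In multifractal terms, the hypothesis holds for $\gamma>d_1/d$, where $d_1$ is the information dimension. The threshold is thus $d_1=d/2$. The numerical exponents and the symmetry relation reviewed in Ref. [1] give $d_1\approx2$ for the Anderson model in $d=3$, and $d_1\approx1.5$ in $d=4$. This suggests that typical critical states avoid each other already in four dimensions. We have not proved this.

## VII. Conclusion

For the critical PLBRM at small fixed $b$, we have determined the overlap of a typical pair of eigenfunctions up to factors $N^{\pm\epsilon}$. It is $(N\omega)^{-2}$, while the mean over the same pairs is $(N\omega)^{-1}$. The latter agrees with Chalker's law as $d_2\to0$. However, it is produced by a vanishing fraction of the pairs, so at weak coupling it cannot be explained by a common support.

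The upper bound extends to the off-critical ensembles in the ranges given in Sec. VI B. The lower bound relative to the self-overlap, Theorem 3, holds at any coupling.

The admissible $b$ in Theorems 1 and 2 is very small. These theorems do not reach the value $b\approx0.42$ that models the three-dimensional transition, nor do they give the exact typical exponent at fixed $b$. Proposition 4 shows that sparsity alone cannot decide the question once $d_1>d/2$. Whether typical and mean overlaps become comparable in that range remains open.
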